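\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tri}{\operatorname{Tri}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\rin}{\mathrm{in}}
\newcommand{\rout}{\mathrm{out}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\jz}{\langle z\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{ResNets with Kinks:\\ Sharp Convergence of ReLU Training Dynamics in the Large-scale Limit}
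\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a quantitative large-scale limit for the training of residual networks (ResNets) whose activation has a discontinuous derivative, such as ReLU. For depth $L$, hidden width $M$ and embedding dimension $D$ in the maximal local update regime, Chaintron, Chizat and Maass obtained the error rate $O\big(\frac1L+\sqrt{\frac{D}{LM}}+\frac1{\sqrt D}\big)$ for activations with five bounded derivatives. Later work still needs at least two. We show that the same rate holds for ReLU and other piecewise linear activations, with no logarithmic loss, for plain gradient descent, subgaussian weights and any hidden width. The learning rates must satisfy an explicit non-resonance condition, which holds whenever they are below a threshold independent of the shape. For almost every learning-rate schedule, however large, the rate holds up to logarithms. Each of the three terms is necessary. Some schedules must be excluded: we give one for which the output of a ReLU ResNet has no deterministic limit.

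The main step is a bound on the joint effect of the neurons that cross a kink, uniform over all perturbations of the hidden states with controlled variation in depth. It is combined with a central limit theorem for discontinuous test functions.
\end{abstract}

\tableofcontents

\section{Introduction}

Large-scale limits explain how the depth and the widths of a neural network affect its training. Their proofs usually rest on a stability property: a small error in the hidden states causes a small error in the update of each neuron. ReLU networks do not have this property. An arbitrarily small error can switch a neuron on or off. When features are learned, this moves the weights of that neuron by an amount of order one, and the change enters every later forward and backward pass.

This paper deals with ResNets with two-layer perceptron blocks. Chaintron, Chizat and Maass~\cite[Theorem~1.1]{CCM26a} determined their joint limit in depth, hidden width and embedding dimension, with a rate, for smooth activations. We extend that theorem to activations with kinks at the same rate, and we identify an obstruction that does not exist in the smooth case.

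\subsection{Gradient descent on ResNets with non-smooth blocks}

\paragraph{The model.} We use the parameterization of~\cite{CCM26a}. An input $x\in\R^{d_\rin}$ is mapped to an output $\mathtt y(x)\in\R^{d_\rout}$ by
\[
\mathtt h^{(0)}=\mathtt W_\rin x,\qquad
\mathtt h^{(\ell)}=\mathtt h^{(\ell-1)}+\frac1{LM}\mathtt V^\ell\rho\Big(\frac1D(\mathtt U^\ell)^\top\mathtt h^{(\ell-1)}\Big),\qquad
\mathtt y=\frac1D\mathtt W_\rout^\top\mathtt h^{(L)},
\]
where $\ell\in[1:L]$ and $\mathtt U^\ell,\mathtt V^\ell\in\R^{D\times M}$.

\paragraph{Training dynamics.} Fix inputs $x_1,\dots,x_N$, the objective $\mathrm{Loss}=\frac1N\sum_i\loss_i(\mathtt y(x_i))$, a number of steps $K\ge1$, and a \emph{schedule} $(\eta_{u,k},\eta_{v,k})_{0\le k<K}\in[0,\infty)^{2K}$. As in~\cite[Theorem~1.1]{CCM26a}, the embeddings are not trained. The other weights follow
\begin{equation}\tag{GD}\label{GD}
\mathtt U^\ell_{k+1}=\mathtt U^\ell_k-\eta_{u,k}LMD\,\nabla_{\mathtt U^\ell}\mathrm{Loss},\qquad
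\mathtt V^\ell_{k+1}=\mathtt V^\ell_k-\eta_{v,k}LMD\,\nabla_{\mathtt V^\ell}\mathrm{Loss}.
\end{equation}
The gradients are computed by backpropagation, without clipping.

\begin{assumption}\label{A1}
The losses have Lipschitz gradients and $\rho$ is Lipschitz. There is a finite, possibly empty, set of \emph{kinks} $\mathcal K\subset\R$ such that $\rho'$ exists and is Lipschitz on each component of $\R\setminus\mathcal K$. At each kink, backpropagation uses an arbitrary fixed value for $\rho'$.
\end{assumption}

\begin{assumption}\label{A2}
The rows $W^d=(W^d_\rin,W^d_\rout)$ of $(\mathtt W_\rin,\mathtt W_\rout)$ are i.i.d.\ copies of a nonzero subgaussian vector. The entries of the $\mathtt U_0^\ell$ are $\sigma_u\sqrt D$ times copies of a centered subgaussian variable of variance one, and likewise for the $\mathtt V^\ell_0$ with $\sigma_v$. These entries are independent of one another and of the embeddings. The three underlying laws and $\sigma_u,\sigma_v\ge0$ do not depend on $(L,M,D)$.
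\end{assumption}

Our most explicit statements concern the following case. It includes ReLU, leaky ReLU, ReLU6 and hard tanh.

\begin{assumption}\label{A3}
The activation is affine on each component of $\R\setminus\mathcal K$, and $\rho(0)=0$. Moreover $\sigma_u,\sigma_v>0$ and $\E[(W^d_\rin\cdot x_i)^2]>0$ for all $i$.
\end{assumption}

\subsection{Main limit theorem}

Section~\ref{sec:limit} defines deterministic outputs $y_{k,i}$ and vectors $H^{(D)}_{k,i}(s)\in\R^D$, $s\in[0,1]$, with i.i.d.\ coordinates coupled to the embeddings. We measure the same errors as~\cite{CCM26a}:
\[
\Delta^y=\max_{k\le K,\,i}|\mathtt y_k(x_i)-y_{k,i}|,\qquad
\Delta^h=\max_{k\le K,\,i,\,\ell}D^{-1/2}\big|\mathtt h_k^{(\ell)}(x_i)-H^{(D)}_{k,i}(\ell/L)\big|.
\]

\begin{theorem}[Large-scale limit of ResNets with kinks]\label{thm:main}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and consider any of the following cases.
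\begin{enumerate}[label=(\alph*)]
\item Assumption~\ref{A3} holds and the schedule is non-resonant (Definition~\ref{def:res}). This is so whenever all learning rates are below a threshold $\eta_*>0$ independent of $(L,M,D)$. Set $\nu=0$.
\item Assumption~\ref{A3} holds and the schedule lies outside a certain Lebesgue-null subset of $[0,\infty)^{2K}$. Set $\nu=(K+2)(2K+1)$.
\item There is no kink and the schedule is arbitrary. Set $\nu=0$.
\end{enumerate}
Then there are $c_1,c_2>0$ such that, for all $L,M,D\ge1$ and $\delta\in(0,1)$ with
\begin{equation}\label{eq:eps0}
\eps_0:=\frac1L+\sqrt{\frac D{LM}}+\sqrt{\frac{1+\log(1/\delta)}D}\le c_2,
\end{equation}
we have, with probability at least $1-\delta$,
\[
\Delta^y\vee\Delta^h\le c_1\,\eps_0\log^\nu(1/\eps_0).
\]
\end{theorem}

The theorem follows from a bound valid for every activation in Assumption~\ref{A1} and every schedule (Theorem~\ref{thm:general}). That bound is expressed through the mass that the limit pre-activations put near the kinks. A few comments are in order.
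\begin{itemize}
\item \emph{(Assumptions on $\rho$.)} Cases (a) and (b) are the contribution of this paper. Five bounded derivatives are assumed in~\cite{CCM26a}, at least two in~\cite{CCM26b}, and three in~\cite{GR26}. We know of no earlier proof of convergence in this regime, even without a rate, for a discontinuous $\rho'$. Case (c) comes from the same proof and contains the activations of~\cite{CCM26a}.
\item \emph{(Shapes and logarithms.)} The only restriction on the shape is~\eqref{eq:eps0}, so $M=1$ is allowed. The clipping and the condition $D\vee\log L=O(M)$ of~\cite{CCM26a} were removed for smooth activations in~\cite{CCM26b}, at the price of logarithmic factors. Cases (a) and (c) have no such factor. With $P\asymp LMD$ parameters, the shape $L\asymp M\asymp D$ gives the rate $P^{-1/6}$ in these cases.
\item \emph{(Initialization.)} The weights need not have a density. Rademacher weights and tied embeddings are covered.
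\item \emph{(Limitations.)} The constants depend on $K$, $N$, $d_\rin$, $d_\rout$, the data and the schedule. We do not obtain the uniformity in $N$ of~\cite{CCM26b}, nor the faster output rate of~\cite{GR26}. Constant schedules form a null set, so a large constant learning rate has to be treated through case (a) or Theorem~\ref{thm:general}.
\end{itemize}

\subsection{Tightness of the rate and of the hypotheses}

Consider the following \emph{scalar example}. Take $N=d_\rin=d_\rout=1$, $x_1=1$, $\loss(y)=\frac12(y-2)^2$, and $\rho(t)=t_+$ with $\rho'(0)=0$. The internal weights are Gaussian with $\sigma_u=\sigma_v=1$, and $\mathtt W_\rin=\mathtt W_\rout$ is standard Gaussian. Assumptions~\ref{A1}--\ref{A3} hold. The next two results are proved in Appendix~\ref{app:example}.

\begin{proposition}[Each term is needed]\label{prop:tight}
In the scalar example, let $K=1$ and take the non-resonant schedule $(\eta_{u,0},\eta_{v,0})=(0,1)$.
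\begin{enumerate}[label=(\roman*)]
\item If $M\to\infty$ and then $D\to\infty$, then $\mathtt y_1\to(1+\frac1{2L})^L$ in probability, whereas $y_1=e^{1/2}$.
\item For some $c>0$ and all $D\le LM$, we have $\P\big(\Delta^h\ge c\sqrt{D/(LM)}\big)\ge c$.
\item If $D\to\infty$ and $L$ grows fast enough with $D$, then $\sqrt D(\mathtt y_0-y_0)\to\mathcal N(0,2)$ in law.
\end{enumerate}
\end{proposition}

\begin{proposition}[A schedule without a deterministic limit]\label{prop:counter}
In the scalar example, let $K=3$, $y_*=\exp(\frac34+\frac1{2\pi})$, and
\[
(\eta_{u,k})_{k<3}=\Big(1,\frac1{y_*(y_*-2)},1\Big),\qquad(\eta_{v,k})_{k<3}=(1,0,0).
\]
There is a sequence $(L_D)$ such that, as $D\to\infty$ with $L\ge L_D$ and $M$ arbitrary, the law of $\mathtt y_3$ converges to $\frac12\delta_1+\frac12\delta_{y_*}$.
\end{proposition}

Thus the null set in case (b) cannot be taken empty, even if one asks only for convergence.

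\subsection{Related work}

\paragraph{Mean ODE limits.} Mean-field models of ResNets appear in~\cite{Lu20,Ding22}. Chizat~\cite{Chi25} showed that depth alone produces the averaging, and obtained the rate $1/L+\sqrt{D/(LM)}$. We follow his scheme of an induction over training steps with a coupling to independent neurons. The limit $D\to\infty$ was derived formally in~\cite{BCP24} and proved in~\cite{CCM26a}, from which we take the skeleton maps. Feng and Lu~\cite{FL26} study fluctuations for smooth blocks of fixed dimension.

\paragraph{Recent refinements.} The closest work is~\cite{CCM26b}. It identifies the limit as gradient descent on a \emph{Gaussian Mean ODE} and gives bounds uniform in the number of samples. Its term $\sqrt{D/(LM)}$ carries a power of $\log(LM/\delta)$ that grows with $K$. We use its description of the limit, which makes sense without $\rho''$. The idea of grouping layers to treat $M\ll D$ also appears there. Gibson and Reisinger~\cite{GR26} prove, for clipped dynamics and under shape constraints, that outputs approach those of the Mean ODE faster than hidden states do.

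\paragraph{Counting sign changes.} In the lazy regime, the sign changes of a ReLU network are counted by splitting the neurons according to their distance to the kink~\cite{ALS19}. For shallow mean-field ReLU networks, averaging over a regular data distribution smooths the kink~\cite{Woj20}; a finite training set provides no such smoothing. Bounds on sign changes that are uniform over a small ball are a standard tool in one-bit compressed sensing~\cite{OR15,FJPY20}. Lemma~\ref{lem:uniform} is of this type, but its perturbation varies with the layer and it loses no logarithm. Appendix~\ref{app:clt} uses the classical smoothing method of Esseen; see~\cite{BR76}.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\jz=1+|z|$. Throughout, $n=LM$ and $A=K+1$. The constants $C,c>0$ may change between lines. They depend on $K$, the data, the losses, $\rho$, the schedule and the initial laws. They never depend on $L,M,D,\delta$, nor on the accuracies $\eps,\kappa$ and the matrices $Q,\hat Q$ introduced below. We use that the unit sphere of $\R^d$ has a $\frac12$-net $\mathcal N$ with at most $5^d$ points, and that the convex hull of $2\mathcal N$ contains the unit ball.

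\section{Main results on the limit in the presence of kinks}

\subsection{Skeleton maps}\label{sec:skeleton}

A \emph{history} is a family of vectors $(h_{k,i})_{0\le k\le K}$, $(b_{k,i})_{0\le k<K}$, $i\in[1:N]$, in a Euclidean space. The \emph{neuron trained from $(u_0,v_0)$ along this history} is defined by
\begin{equation}\label{eq:neuron}
\begin{gathered}
p_{k,i}=u_k\cdot h_{k,i},\qquad f_{k,i}=\rho(p_{k,i}),\qquad q_{k,i}=v_k\cdot b_{k,i},\qquad g_{k,i}=\rho'(p_{k,i})q_{k,i},\\
u_{k+1}=u_k-\frac{\eta_{u,k}}N\sum_ig_{k,i}h_{k,i},\qquad v_{k+1}=v_k-\frac{\eta_{v,k}}N\sum_if_{k,i}b_{k,i}.
\end{gathered}
\end{equation}
We call $p,f,q,g$ its \emph{scalars}. Summing the updates gives
\begin{equation}\label{eq:skeleton}
\begin{aligned}
p_{k,i}&=u_0\cdot h_{k,i}-\sum_{k'<k}\frac{\eta_{u,k'}}N\sum_{i'}g_{k',i'}\;h_{k',i'}\cdot h_{k,i},\\
q_{k,i}&=v_0\cdot b_{k,i}-\sum_{k'<k}\frac{\eta_{v,k'}}N\sum_{i'}f_{k',i'}\;b_{k',i'}\cdot b_{k,i}.
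\end{aligned}
\end{equation}
So the scalars are functions of the list of projections $\zeta=(u_0\cdot h_{k,i},v_0\cdot b_{k,i})$ and of the list of inner products $\Gamma=(h_{k',i'}\cdot h_{k,i},b_{k',i'}\cdot b_{k,i})$. This is the skeleton structure of~\cite{CCM26a}.

Training consists of $2K+1$ \emph{passes}, in the order $h_0,b_0,h_1,\dots,b_{K-1},h_K$. The scalars $p_k,f_k$ belong to the forward pass $h_k$, and $q_k,g_k$ to the backward pass $b_k$. They depend only on the history up to their own pass.

Number the neurons of the ResNet by $j\in[1:n]$, so that neuron $j$ lies in layer $\ell(j)=\lceil j/M\rceil$. Let $\hat u^j_k,\hat v^j_k\in\R^D$ be its columns in $\mathtt U_k^{\ell(j)},\mathtt V_k^{\ell(j)}$, divided by $\sqrt D$. Then $(\hat u^j_0,\hat v^j_0)=(\sigma_uw^j_u,\sigma_vw^j_v)$, where the $w^j=(w_u^j,w_v^j)\in\R^{2D}$ are i.i.d.\ with independent standardized subgaussian coordinates. Set $\hat h^\ell_{k,i}=\mathtt h^{(\ell)}_k(x_i)/\sqrt D$. The dynamics~\eqref{GD} says that neuron $j$ is trained along the history $(\hat h^{\ell(j)-1}_{k,i},\hat b^{\ell(j)}_{k,i})$, where
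\begin{equation}\label{eq:finite}
\begin{aligned}
\hat h^0_{k,i}&=D^{-1/2}\mathtt W_\rin x_i,&\hat h^\ell_{k,i}&=\hat h^{\ell-1}_{k,i}+\frac1n\sum_{\ell(j)=\ell}\hat f^j_{k,i}\hat v^j_k,\\
\hat b^L_{k,i}&=D^{-1/2}\mathtt W_\rout\nabla\loss_i(\mathtt y_k(x_i)),\qquad&\hat b^{\ell-1}_{k,i}&=\hat b^\ell_{k,i}+\frac1n\sum_{\ell(j)=\ell}\hat g^j_{k,i}\hat u^j_k.
\end{aligned}
\end{equation}

\subsection{Limit dynamics and quantitative convergence}\label{sec:limit}

\paragraph{Well-posedness.} Let $r$ be the rank of $\E[W^d(W^d)^\top]$, and write this matrix as $E^\top E$ with $E=(E_\rin,E_\rout)\in\R^{r\times(d_\rin+d_\rout)}$. Then $W^d=E^\top\xi^d$ almost surely, where the $\xi^d\in\R^r$ are i.i.d.\ subgaussian and $\E[\xi^d(\xi^d)^\top]=\Id$.

The limit is the Gaussian Mean ODE of~\cite{CCM26b} in $\R^r$. Its unknown is a history $(h_{k,i}(s),b_{k,i}(s))$ depending continuously on $s\in[0,1]$. For $z=(z_u,z_v)\in\R^{2r}$, let $u_k(s,z),v_k(s,z),p_{k,i}(s,z),\dots$ describe the neuron trained from $(\sigma_uz_u,\sigma_vz_v)$ along the history at depth $s$. With $Z\sim\mathcal N(0,\Id_{2r})$, the equations are
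\begin{equation}\label{eq:limit}
\begin{aligned}
h_{k,i}(s)&=E_\rin x_i+\int_0^s\E[(f_{k,i}v_k)(s',Z)]\dd s',\qquad y_{k,i}=E_\rout^\top h_{k,i}(1),\\
b_{k,i}(s)&=E_\rout\nabla\loss_i(y_{k,i})+\int_s^1\E[(g_{k,i}u_k)(s',Z)]\dd s'.
\end{aligned}
\end{equation}
We set $H^{(D)}_{k,i}(s)=(\xi^d\cdot h_{k,i}(s))_{d\le D}$. For smooth $\rho$, Gaussian integration by parts leads from~\eqref{eq:limit} to the limit system of~\cite{CCM26a}; see~\cite[Section~2.3]{CCM26b}. We do not use this fact.

\begin{proposition}[Well-posedness]\label{prop:wp}
System~\eqref{eq:limit} has a unique solution. The maps $h_{k,i},b_{k,i}$ are bounded by $C$ and $C$-Lipschitz, and $|u_k(s,z)|+|v_k(s,z)|\le C\jz$. The constant is uniform over bounded sets of schedules.
\end{proposition}

\paragraph{Quantitative convergence.} The error is governed by the distance of the limit neurons to the kinks.

\begin{definition}[Margin and modulus]
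The \emph{margin} of a neuron is $\min_{k<K,\,i}\dist(p_{k,i},\mathcal K)\in[0,\infty]$. Let $\mu(s,z)$ be the margin of the limit neuron. For $t>0$, set
\[
\psi_t(x)=(1+x/t)^{-2},\qquad\omega(t)=t+\int_0^1\!\!\int_{\R^{2r}}\psi_t(\mu(s,z))\,e^{-|z|}\dd z\dd s.
\]
We write $\omega_K$ for the $(2K+1)$-fold iterate of $\omega$.
\end{definition}

The function $\omega$ is nondecreasing and satisfies
\begin{equation}\label{eq:doubling}
\omega(t)\ge t,\qquad\omega(Rt)\le R^2\omega(t)\quad\text{for }R\ge1.
\end{equation}
If there is no kink, then $\omega(t)=t$.

\begin{theorem}[Quantitative convergence]\label{thm:general}
Under Assumptions~\ref{A1} and~\ref{A2}, for every schedule there are $C,c>0$ with the following property. If $\eps_0$ is the quantity in~\eqref{eq:eps0} and $\omega_K(\eps_0)\le c$, then $\Delta^y\vee\Delta^h\le C\omega_K(\eps_0)$ with probability at least $1-\delta$.
\end{theorem}

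In particular, if $\mu>0$ almost everywhere, then $\omega(0+)=0$, and the ResNet converges whenever $L,D\to\infty$ and $D/(LM)\to0$. For piecewise linear activations we can estimate $\omega$.

\begin{definition}[Non-resonance]\label{def:res}
Under Assumption~\ref{A3}, let $\mathcal S$ be the finite set of values of $\rho'$. For $\pi\in\mathcal S^N$ and $k<K$, set
\[
G^\pi_k(s)=\frac1N\sum_i\pi_i\,h_{k,i}(s)b_{k,i}(s)^\top,\qquad
\mathsf d_k(s)=1\wedge\min_\pi\dist\Big(1,\operatorname{spec}\big(\eta_{u,k}\eta_{v,k}\,G_k^\pi(s)G_k^\pi(s)^\top\big)\Big).
\]
The schedule is \emph{non-resonant} if $\mathsf d(s):=\prod_{k<K}\mathsf d_k(s)>0$ for all $s\in[0,1]$.
\end{definition}

A sufficient condition is that, for all $k<K$ and all $s$,
\begin{equation}\label{eq:sufficient}
\sqrt{\eta_{u,k}\eta_{v,k}}\;\sup|\rho'|\;\frac1N\sum_i|h_{k,i}(s)|\,|b_{k,i}(s)|<1.
\end{equation}

\begin{theorem}[Margins of piecewise linear networks]\label{thm:margin}
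Let Assumptions~\ref{A1}--\ref{A3} hold.
\begin{enumerate}[label=(\roman*)]
\item For a non-resonant schedule, $\omega(t)\le Ct$. All sufficiently small schedules are non-resonant.
\item For almost every schedule, $\omega(t)\le Ct\log^{K+2}(1/t)$ for $t\le1/2$.
\end{enumerate}
\end{theorem}

\subsection{Informal description of the argument}

Suppose that the hidden states are known up to an error $\eps$. A fixed error of this size sends a fraction $O(\eps)$ of the neurons across a kink. The true error, however, depends on the weights, and an adversarial perturbation of the pre-activations with mean square $\eps^2$ can switch a fraction $\eps^{2/3}$ of them. The Cauchy--Schwarz inequality then gives only $\eps^{1/3}$ for the next pass. When $M\le D$, a single layer has too few neurons to rule this out.

We therefore pool neurons across layers, on two scales. On \emph{cells} of depth about $\eps^2$, the hidden state can be frozen at a negligible cost. On \emph{blocks} of depth about $\eps$, the frozen state has total variation $O(\eps)$. We bound the effect of the switches by a convex function of the perturbation. On a ball of the total variation norm, this function is largest at a constant perturbation, which has only $O(D)$ degrees of freedom. A union bound over the $1/\eps$ blocks then costs $D/(n\eps)$. This is at most $\eps$ exactly when $\eps\ge\sqrt{D/n}$.

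\paragraph{Organisation of the proofs.} Section~\ref{sec:estimates} contains the estimates on one neuron and the a priori bounds on the network. Section~\ref{sec:construction} studies the limit and proves Proposition~\ref{prop:wp} and Theorem~\ref{thm:margin}. Section~\ref{sec:cv} proves Theorems~\ref{thm:general} and~\ref{thm:main}, using the central limit estimates of Appendix~\ref{app:clt}.

\section{Estimates on skeleton maps}\label{sec:estimates}

\subsection{Stability away from the kinks}

\begin{lemma}[Skeleton bounds]\label{lem:skeleton}
Consider two neurons with lists $(\zeta,\Gamma)$ and $(\zeta',\Gamma')$, both stopped after the same pass. Let $R,T\ge1$ and $\kappa>0$ satisfy
\[
|\Gamma|_\infty\vee|\Gamma'|_\infty\le R,\quad|\zeta|_\infty\vee|\zeta'|_\infty\le RT,\quad|\Gamma-\Gamma'|_\infty\le R\kappa,\quad|\zeta-\zeta'|_\infty\le R\kappa T.
\]
Then there is a constant $C_R$ such that:
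\begin{enumerate}[label=(\roman*)]
\item all scalars of both neurons are bounded by $C_RT$;
\item if the margin of the first neuron exceeds $C_R\kappa T^A$, then corresponding scalars differ by at most $C_R\kappa T^A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Claim (i) follows by induction from~\eqref{eq:skeleton}, since $|f|\le C(1+|p|)$ and $|g|\le C|q|$.

For (ii), suppose that the scalars of all steps before $k$ differ by at most $C\kappa T^{k+1}$. This is vacuous for $k=0$. By~\eqref{eq:skeleton} and (i), the scalars $p_{k,i}$, $q_{k,i}$ and $f_{k,i}$ differ by at most $C'\kappa T^{k+1}$. Suppose that $k<K$ and that the margin exceeds this number. Then $p_{k,i}$ and $p'_{k,i}$ lie in the same component of $\R\setminus\mathcal K$, so
\[
|g_{k,i}-g'_{k,i}|\le C|q_{k,i}-q'_{k,i}|+C|q_{k,i}|\,|p_{k,i}-p'_{k,i}|\le C''\kappa T^{k+2}.
\]
The largest exponent that occurs is $K+1=A$. Take for $C_R$ the largest of the constants.
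\end{proof}

\subsection{A priori controls on the ResNet}\label{sec:apriori}

In this subsection $\eps\in(0,1]$ is any number with
\begin{equation}\label{eq:shape}
1/L\le\eps,\qquad D\le n\eps^2.
\end{equation}
Let $L_0=\lceil\eps^2L\rceil$, and split the layers into intervals of length between $L_0$ and $2L_0-1$. A \emph{cell} $I$ is the set of neurons of one interval, and $I(j)$ denotes the cell of $j$. Set $\tau=L_0/L$ and $m=n\tau$. Then
\[
\eps^2\le\tau\le2\eps,\qquad D\le n\eps^2\le m\le|I|\le2m,
\]
and there are at most $1/\tau$ cells. Let $U_{k,I},V_{k,I}$ be the matrices with columns $\hat u_k^j,\hat v_k^j$, $j\in I$. For a matrix $B$ indexed by $I\times I$, put $\Tri(B)_{jj'}=B_{jj'}\one\{\ell(j')<\ell(j)\}$. Note that
\begin{equation}\label{eq:dichotomy}
\text{either $L_0=1$ and $\Tri\equiv0$,}\qquad\text{or}\qquad m\le2n\eps^2.
\end{equation}

\begin{lemma}\label{lem:event}
There is an event $\mathcal A$ of probability at least $1-5\eps^{-2}e^{-n\eps^2}$ on which, for all cells,
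\[
\|U_{0,I}\|\vee\|V_{0,I}\|\le C\sqrt m,\qquad\|\Tri(U_{0,I}^\top V_{0,I})\|\le Cn\eps^2.
\]
\end{lemma}

\begin{proof}
A $D\times|I|$ matrix with independent centered subgaussian entries has norm at most $C(\sqrt D+\sqrt{|I|}+t)$ with probability at least $1-2e^{-t^2}$~\cite[Theorem~4.4.5]{Ver18}. Taking $t=\sqrt m$ gives the first bound.

For the second, write $B=\Tri(U^\top V)$ with $U=U_{0,I}$ and $V=V_{0,I}$. The function $\operatorname{tr}[(BB^\top)^m]$ is a power of a Schatten norm of $B$, so it is convex in $U$ and in $V$ separately. By Jensen's inequality, its expectation does not decrease when we subtract independent copies from $U$ and $V$. The new entries have vanishing odd moments, and their even moments are at most those of $\mathcal N(0,C)$. The trace is a polynomial with nonnegative coefficients in the entries. Its expectation therefore does not decrease when we replace $U,V$ by independent matrices $U',V'$ with $\mathcal N(0,C)$ entries, nor when we then remove $\Tri$. Integrating the tail bound above, we obtain
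\[
\E\|B\|^{2m}\le D\,\E\|U'\|^{2m}\,\E\|V'\|^{2m}\le(Cm)^{2m}.
\]
By Markov's inequality, $\|B\|\le C'm$ with probability at least $1-e^{-m}$. We conclude with~\eqref{eq:dichotomy} and a union bound over the cells.
\end{proof}

Forward and backward passes have a common form. For a fixed pass and sample, define:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cccccc}
&$X^\ell$&$X_j$&$\alpha_j$&$\alpha_j^0$&$\beta_j$&$\varphi_j(t)$\\\hline
forward&$\hat h^\ell_{k,i}$&$X^{\ell(j)-1}$&$\hat u^j_k$&$\hat u_0^j$&$\hat v^j_k$&$\rho(t)$\\
backward&$\hat b^\ell_{k,i}$&$X^{\ell(j)}$&$\hat v^j_k$&$\hat v_0^j$&$\hat u^j_k$&$\rho'(\hat p^j_{k,i})\,t$
\end{tabular}
\end{center}
In both cases neuron $j$ reads the state $X_j$ and adds $\frac1n\lambda_j\beta_j$ to it, where $\lambda_j=\varphi_j(\alpha_j\cdot X_j)$. The map $\varphi_j$ is $C$-Lipschitz and $|\varphi_j(0)|\le C$. We write $X_I$ for the state with which the pass enters the cell $I$. We collect the $\alpha_j,\beta_j,\lambda_j$, $j\in I$, into $\alpha_I,\beta_I,\lambda_I$.

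\emph{All arguments below are written for a forward pass.} For a backward pass, reverse the order of the layers. The matrix $\Tri(\alpha_I^\top\beta_I)$ then becomes $\Tri(U_{k,I}^\top V_{k,I})^\top$, and nothing else changes.

\begin{lemma}[A priori bounds]\label{lem:apriori}
Suppose that $\mathcal A$ holds, that $\|\mathtt W_\rin\|\vee\|\mathtt W_\rout\|\le C\sqrt D$, and that $\eps\le c$. For every pass, sample and cell $I$, and every state $X^\ell$ between the entry and the exit of $I$ (both included),
\begin{gather}
\|\alpha_I\|\vee\|\beta_I\|\le C\sqrt m,\qquad|X^\ell|\le C,\qquad|X^\ell-X_I|\le C\tau,\label{eq:ap1}\\
\sum_{j\in I}\big(\alpha_j\cdot(X_j-X_I)\big)^2+\sum_{j\in I}\big(\alpha^0_j\cdot(X_j-X_I)\big)^2\le Cm\eps^4.\label{eq:ap2}
\end{gather}
\end{lemma}

\begin{proof}
We use induction on $k$, with the hypothesis
\begin{equation}\label{eq:frob}
\|U_{k,I}-U_{0,I}\|_F+\|V_{k,I}-V_{0,I}\|_F\le C\sqrt m\quad\text{for all }I.
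\end{equation}
It gives the first bound in~\eqref{eq:ap1}. We have $\|\Tri(B)\|\le\|B\|_F$ and $\|B^\top B'\|_F\le\|B\|_F\|B'\|$. Together with Lemma~\ref{lem:event} and~\eqref{eq:dichotomy}, this gives
\begin{equation}\label{eq:tri}
\|\Tri(U_{k',I}^\top V_{k'',I})\|\le Cn\eps^2\qquad\text{for }k',k''\in\{0,k\}.
\end{equation}
Consider a pass of step $k$. By construction,
\begin{equation}\label{eq:within}
\big(\alpha_j\cdot(X_j-X_I)\big)_{j\in I}=\frac1n\Tri(\alpha_I^\top\beta_I)\lambda_I,
\end{equation}
and the same identity holds with $\alpha^0$ in place of $\alpha$. Hence $|\lambda_I|\le C\sqrt m(1+|X_I|)+C\eps^2|\lambda_I|$. For small $\eps$ the last term can be absorbed, so
\[
|\lambda_I|\le C\sqrt m(1+|X_I|),\qquad|X^\ell-X_I|\le\frac1n\|\beta_I\||\lambda_I|\le C\tau(1+|X_I|).
\]
There are at most $1/\tau$ cells, so Gr\"onwall's lemma bounds all states of the pass in terms of the first one. The first state of the forward pass is bounded. Hence so is the output, and so is the first state of the backward pass. This proves~\eqref{eq:ap1} and $|\lambda_I|\le C\sqrt m$. Then~\eqref{eq:ap2} follows from~\eqref{eq:tri} and~\eqref{eq:within}.

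Finally, the coefficients $\hat f^j_{k,i},\hat g^j_{k,i}$ in~\eqref{eq:neuron} are the $\lambda_j$ of these two passes, and they multiply bounded vectors. Thus~\eqref{eq:frob} holds at step $k+1$.
\end{proof}

\section{Construction of the limit dynamics}\label{sec:construction}

\subsection{Well-posedness}

\begin{proof}[Proof of Proposition~\ref{prop:wp}]
Suppose that $u_k,v_k$ are Borel functions bounded by $C\jz$, as they are for $k=0$. The field $(s,h)\mapsto\E[\rho(u_k(s,Z)\cdot h)v_k(s,Z)]$ is measurable in $s$, $C$-Lipschitz in $h$, and bounded at $h=0$. Picard iteration gives a unique $h_{k,i}$, which is bounded and Lipschitz. The equation for $b_{k,i}$ is then linear, with the bounded measurable matrix $\E[\rho'(p_{k,i})u_kv_k^\top]$. It also has a unique solution, bounded and Lipschitz. By~\eqref{eq:neuron}, $u_{k+1},v_{k+1}$ are Borel and bounded by $C\jz$. The learning rates enter these estimates only through upper bounds.
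\end{proof}

The construction also shows that $h_{k,i}(s)$ and $b_{k,i}(s)$ are Borel functions of $s$ and of the learning rates of the steps $k'<k$ alone.

\subsection{Properties of the limit dynamics}

\begin{lemma}[Regularity in the initial weights]\label{lem:reg}
Let $0<\eps\le\kappa\le1$, $s\in[0,1]$ and $|z-z'|\le2\eps$. Then
\begin{equation}\label{eq:reg1}
\psi_\kappa(\mu(s,z'))\le C\jz^{2A}\psi_\kappa(\mu(s,z)).
\end{equation}
If $F$ is $f_{k,i}$, $g_{k,i}$, or a coordinate of $f_{k,i}v_k$ or $g_{k,i}u_k$, then $|F(s,z)|\le C\jz^2$ and
\begin{equation}\label{eq:reg2}
|F(s,z')-F(s,z)|\le C\jz^{2A+2}\big(\eps+\psi_\eps(\mu(s,z))\big).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:skeleton} to the neurons $(s,z)$ and $(s,z')$, with $T=\jz$ and accuracy $\eps$. Either $\mu(s,z)\le C\eps\jz^A$, or all scalars differ by at most $C\eps\jz^A$. In both cases $\mu(s,z)\le\mu(s,z')+C\eps\jz^A$, which gives~\eqref{eq:reg1}.

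In the first case $\psi_\eps(\mu(s,z))\ge c\jz^{-2A}$, and~\eqref{eq:reg2} follows from $|F|\le C\jz^2$. In the second case, \eqref{eq:neuron} shows that $u_k,v_k$ also differ by at most $C\eps\jz^A$. Then $F$ changes by at most $C\eps\jz^{A+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
We first show that
\begin{equation}\label{eq:omegad}
\omega(t)\le t+C\,\mathcal I(t),\qquad\mathcal I(t):=\int_0^1\min\big(1,t/\mathsf d(s)\big)\dd s.
\end{equation}
Since $\rho(0)=0$, we have $|\partial_sh_{k,i}|\le C|h_{k,i}|$. Also $|h_{k,i}(0)|^2=\E[(W^d_\rin\cdot x_i)^2]>0$. Hence $|h_{k,i}(s)|\ge c$.

Fix $s$ with $\mathsf d(s)>0$. The pair $(\rho'(p),\rho(p)-\rho'(p)p)$ takes finitely many values. So at each point, the map $(u_k,v_k)\mapsto(u_{k+1},v_{k+1})$ agrees with one of a bounded number of affine maps. Their linear parts are
\[
\mathsf J=\begin{pmatrix}\Id&-\eta_{u,k}G\\-\eta_{v,k}G^\top&\Id\end{pmatrix},\qquad G=G^\pi_k(s),\quad\pi\in\mathcal S^N.
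\]
The product $\mathsf J(2\Id-\mathsf J)$ is block diagonal, with symmetric blocks $\Id-\eta_{u,k}\eta_{v,k}GG^\top$ and $\Id-\eta_{u,k}\eta_{v,k}G^\top G$. Thus $\|\mathsf J^{-1}\|\le C/\mathsf d_k(s)$.

Since $\sigma_u,\sigma_v>0$, it follows that at each $z$, $p_{k,i}(s,z)$ agrees with one of a bounded number of affine functions $\Lambda$ with $|\nabla\Lambda|\ge c\,\mathsf d(s)$. Therefore
\[
\psi_t(\mu(s,z))\le\sum_\Lambda\sum_{x\in\mathcal K}\psi_t(|\Lambda(z)-x|).
\]
The one-dimensional marginals of $e^{-|z|}\dd z$ have bounded densities, and $\int_\R\psi_t(|x|)\dd x=2t$. So the integral of $\psi_t(\mu(s,z))e^{-|z|}$ over $z$ is at most $Ct/\mathsf d(s)$. It is also at most $C$ for every $s$. This proves~\eqref{eq:omegad}.

\smallskip
(i) The function $\mathsf d$ is continuous. If it does not vanish, it is bounded below, and $\omega(t)\le Ct$. By Proposition~\ref{prop:wp}, condition~\eqref{eq:sufficient} holds for all small schedules.

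\smallskip
(ii) Draw the $2K$ learning rates independently and uniformly from $[0,R]$. For $\lambda>0$ and $x\le1/2$, the interval $\{\eta:|1-\eta\lambda|\le x\}$ has length $2x/\lambda$, and it meets $[0,R]$ only if $1/\lambda\le2R$. So its probability is at most $4x$. For $\lambda=0$ this set is empty.

The matrices $G^\pi_k(s)$ depend only on earlier learning rates. Conditionally on these and on $\eta_{v,k}$, we therefore have $\P(\mathsf d_k(s)\le x)\le Cx$. For $\vartheta\in(0,1)$, the conditional expectation of $\mathsf d_k(s)^{-\vartheta}$ is then at most $C/(1-\vartheta)$. Conditioning successively gives
\[
\E\,\mathcal I(t)\le t^\vartheta\int_0^1\E[\mathsf d(s)^{-\vartheta}]\dd s\le t^\vartheta\Big(\frac C{1-\vartheta}\Big)^K.
\]
With $t=e^{-j}$ and $\vartheta=1-1/j$, this reads $\E\,\mathcal I(e^{-j})\le Ce^{-j}j^K$. Hence $\sum_{j\ge2}e^jj^{-K-2}\mathcal I(e^{-j})$ is finite for almost every schedule in $[0,R]^{2K}$. Since $\mathcal I$ is monotone and $R$ is arbitrary, (ii) follows from~\eqref{eq:omegad}.
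\end{proof}

\section{Quantitative convergence}\label{sec:cv}

\subsection{Proofs of Theorems~\ref{thm:general} and~\ref{thm:main}}

Both theorems follow from a statement with deterministic embeddings. In it, $E_\rin,E_\rout$ are arbitrary matrices with $r$ rows, the constants may depend on them, and $h,b,y,\omega$ refer to the corresponding solution of~\eqref{eq:limit}.

\begin{theorem}[Fixed embeddings]\label{thm:fixed}
Let $\mathtt W_\rin=\sqrt D\hat QE_\rin$ and $\mathtt W_\rout=\sqrt D\hat QE_\rout$ with $\hat Q\in\R^{D\times r}$. Let $Q\in\R^{D\times r}$ have orthonormal columns, and rows $Q^d$. Let $\eps$ satisfy~\eqref{eq:shape}, $\|\hat Q-Q\|\le\eps$ and $\omega_K(\eps)\le c$. Assume that
\begin{equation}\label{eq:deloc}
\sum_d|Q^d|^4\le\eps^2\qquad\text{or}\qquad\text{the $w^j$ are Gaussian.}
\end{equation}
Then with probability at least $1-C\eps^{-2}e^{-n\eps^2}$, for all $k\le K$, $i$ and $\ell$,
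\[
|\hat h^\ell_{k,i}-Qh_{k,i}(\ell/L)|+|\mathtt y_k(x_i)-y_{k,i}|\le C\omega_K(\eps).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $\mathfrak l=1+\log(1/\delta)$. Since $\eps_0\le\omega_K(\eps_0)\le c$, the ratio $\mathfrak l/D$ is small. Let $\hat Q$ have rows $\xi^d/\sqrt D$, so that the embeddings have the required form. With probability at least $1-\delta/2$,
\[
\|\hat Q^\top\hat Q-\Id\|\le C\sqrt{\mathfrak l/D},\qquad\sum_d|\xi^d|^4\le C(D+\mathfrak l^2).
\]
The first bound is Bernstein's inequality for each entry. The second follows from~\cite[Theorem~3.1]{KC22}: a sum of $D$ i.i.d.\ centered variables with tails $O(e^{-c\sqrt x})$ exceeds $C(\sqrt{Dt}+t^2)$ with probability at most $2e^{-t}$.

On this event, $Q=\hat Q(\hat Q^\top\hat Q)^{-1/2}$ satisfies $\|\hat Q-Q\|\le C\sqrt{\mathfrak l/D}$ and $\sum_d|Q^d|^4\le C\mathfrak l/D$. So, conditionally on the embeddings, Theorem~\ref{thm:fixed} applies with $\eps=C_*\eps_0$ for a large constant $C_*$. Here we use that $\omega_K(\eps)\le C\omega_K(\eps_0)$, by~\eqref{eq:doubling}. Since $\eps^{-2}\le D$ and $n\eps^2\ge C_*^2D$, its failure probability is at most
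\[
CDe^{-C_*^2D}\le e^{-D}\le e^{-\mathfrak l}\le\delta/2.
\]
Finally, $D^{-1/2}H^{(D)}_{k,i}=\hat Qh_{k,i}$ is within $C\eps$ of $Qh_{k,i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In cases (a) and (c) we have $\omega(t)\le Ct$, so $\omega_K(t)\le Ct$. In case (b), Theorem~\ref{thm:margin}(ii) and $\omega(t)\ge t$ give $\omega_K(t)\le Ct\log^\nu(1/t)$ for small $t$. Apply Theorem~\ref{thm:general}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\paragraph{The coupling.} Let $s_j$ be uniform on $[(j-1)/n,j/n]$, independently over $j$ and of the weights. These auxiliary depths turn sums over neurons into exact integrals. Put
\[
S^j=(Q^\top w^j_u,Q^\top w^j_v)\in\R^{2r},\qquad\mu_j=\mu(s_j,S^j).
\]
The \emph{ideal neuron} $j$ is trained in $\R^D$ from $(\hat u_0^j,\hat v_0^j)$ along $(Qh_{k,i}(s_j),Qb_{k,i}(s_j))$. Ideal neurons are independent. The ideal neuron $j$ has the same lists $\zeta,\Gamma$ as the limit neuron $(s_j,S^j)$. So it has the same scalars, and its margin is $\mu_j$. By~\eqref{eq:neuron}, its weights are
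\begin{equation}\label{eq:ideal}
Qu_k(s_j,S^j)+\sigma_u(\Id-QQ^\top)w^j_u,\qquad Qv_k(s_j,S^j)+\sigma_v(\Id-QQ^\top)w^j_v.
\end{equation}

Fix a pass and a sample, with the notation of Section~\ref{sec:apriori}. Let $Y=Qh_{k,i}$ for a forward pass and $Y=Qb_{k,i}$ for a backward pass. The \emph{error of the pass} is the maximum of $|X^\ell-Y(\ell/L)|$ over $\ell$ and over the samples. Let $F_j$ be the vector $f_{k,i}v_k$ (for a backward pass, $g_{k,i}u_k$) of the ideal neuron $j$. Let
\[
\tilde F_j=\varphi_j(\alpha_j\cdot Y(s_j))\,\beta_j
\]
be the output of the true neuron when it reads the limit state. The proof rests on four estimates.

\begin{lemma}[Stability of a pass]\label{lem:stab}
On $\mathcal A$,
\[
\max_\ell|X^\ell-Y(\ell/L)|\le C\Big(\eps+|X^0-Y(0)|+\max_\ell\Big|Y(\ell/L)-Y(0)-\frac1n\sum_{j\le\ell M}\tilde F_j\Big|\Big).
\]
\end{lemma}

\begin{lemma}[Propagation of chaos across kinks]\label{lem:chaos}
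Fix $\kappa\in[\eps,1]$. Outside an event of probability at most $e^{-n\eps^2}$, if $\mathcal A$ holds and all earlier passes have error at most $\kappa$, then
\[
\sup_{|a|=1}\frac1n\sum_{j=1}^n|a\cdot(\tilde F_j-F_j)|\le C\omega(\kappa).
\]
\end{lemma}

\begin{lemma}[Sampling]\label{lem:sampling}
With probability at least $1-e^{-n\eps^2}$, we have $\max_\ell\big|\frac1n\sum_{j\le\ell M}(F_j-\E F_j)\big|\le C\eps$.
\end{lemma}

\begin{lemma}[Gaussian approximation]\label{lem:gauss}
We have $\max_\ell\big|Y(\ell/L)-Y(0)-\frac1n\sum_{j\le\ell M}\E F_j\big|\le C\omega(\eps)$.
\end{lemma}

\paragraph{Induction over the passes.} Suppose that all earlier passes have error at most a deterministic $\kappa\in[\eps,1]$. A forward pass starts with error $|(\hat Q-Q)E_\rin x_i|\le C\eps$. Before a backward pass, the preceding forward pass gives
\begin{equation}\label{eq:output}
|\mathtt y_k(x_i)-y_{k,i}|=\big|E_\rout^\top\big(\hat Q^\top\hat h^L_{k,i}-Q^\top Qh_{k,i}(1)\big)\big|\le C\kappa.
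\end{equation}
So the backward pass starts with error at most $C\kappa$. By the four lemmas, the current pass has error at most $C\omega(\kappa)$ on $\mathcal A$, outside an event of probability at most $2Ne^{-n\eps^2}$.

Set $\kappa_0=\eps$ and $\kappa_t=C\omega(\kappa_{t-1})$ for $t\le2K+1$, with this constant $C\ge1$. This sequence is deterministic and nondecreasing. By~\eqref{eq:doubling}, $\kappa_{2K+1}\le C'\omega_K(\eps)$, which is at most $1$ when $c$ is small. By induction, the $t$-th pass has error at most $\kappa_t$. Together with~\eqref{eq:output} and Lemma~\ref{lem:event}, this proves Theorem~\ref{thm:fixed}.\qed

\subsection{Proofs of the four estimates}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $s_I$ be the depth at which the pass enters $I$, and let $e_I=|X_I-Y(s_I)|$. For $j\in I$,
\[
\alpha_j\cdot(X_j-Y(s_j))=\alpha_j\cdot(X_j-X_I)+\alpha_j\cdot(X_I-Y(s_I))-\int_{s_I}^{s_j}\alpha_j\cdot\dot Y(s)\dd s.
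\]
Take Euclidean norms over $j\in I$. The first term contributes at most $C\sqrt m\,\eps^2$ by~\eqref{eq:ap2}, and the second at most $C\sqrt m\,e_I$. By Minkowski's inequality, the third contributes at most $2\tau\|\alpha_I\|\operatorname{Lip}(Y)\le C\sqrt m\,\eps$. Since $\varphi_j$ is Lipschitz and $\|\beta_I\|\le C\sqrt m$, every subset $I'\subset I$ satisfies
\[
\Big|\frac1n\sum_{j\in I'}(\lambda_j\beta_j-\tilde F_j)\Big|\le C\tau(e_I+\eps).
\]
Let $\mathcal R$ be the sum in parentheses in the statement. Recall that $X^\ell=X^0+\frac1n\sum_{j\le\ell M}\lambda_j\beta_j$. We get $|X^\ell-Y(\ell/L)|\le C\mathcal R+C\tau\sum_{I:\,s_I<\ell/L}e_I$. The discrete Gr\"onwall lemma over the cells concludes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
For a unit vector $a$, \eqref{eq:ideal} gives $|a\cdot F_j|\le C(1+|S^j|^2+|a\cdot w_u^j|^2+|a\cdot w_v^j|^2)$. So $a\cdot F_j$ has subexponential norm at most $C$, and $\E e^{\eps a\cdot(F_j-\E F_j)}\le e^{C\eps^2}$ for small $\eps$. By Doob's maximal inequality,
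\[
\P\Big(\max_\ell\sum_{j\le\ell M}a\cdot(F_j-\E F_j)\ge(C+3)n\eps\Big)\le e^{-3n\eps^2}.
\]
Take a union bound over a $\frac12$-net, which has at most $5^D\le e^{2n\eps^2}$ points.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Condition on $s_j=s$ and decompose $F_j$ by~\eqref{eq:ideal}. Apply Theorem~\ref{thm:clt} to the coordinates of $f_{k,i}v_k$ for the part in the range of $Q$, and to $f_{k,i}$ for the orthogonal part. With the oscillation bound~\eqref{eq:reg2}, this gives
\[
\big|\E[F_j\mid s_j=s]-Q\,\E[(f_{k,i}v_k)(s,Z)]\big|\le C\eps+C\int\psi_\eps(\mu(s,z))e^{-|z|}\dd z.
\]
Integrate over $s\in[(j-1)/n,j/n]$, sum over $j\le\ell M$, and use~\eqref{eq:limit}.
\end{proof}

It remains to prove Lemma~\ref{lem:chaos}. For $t\ge0$, define
\[
\Phi_j(t)=t^2\Big(\min(1,\kappa t^A)+\one\{\mu_j\le\kappa t^A\}\Big)\le2t^2.
\]
The first term will account for the smooth part of $\rho$, and the second for the kinks. Split $[1:n]$ into at most $1/\eps$ intervals $J$, called \emph{blocks}, each of size between $n\eps$ and $4n\eps$. This is possible because $n\eps\ge1$. For a sequence $\mathbf a=(a_j)_{j\le n}$ in $\R^{2D}$, set
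\[
\|\mathbf a\|_*=\max_J\Big(|a_{\min J}|+\sum_{j,j+1\in J}|a_{j+1}-a_j|\Big).
\]

\begin{lemma}[Uniform control of the switches]\label{lem:uniform}
Fix $R\ge1$ and $\kappa\in[\eps,1]$. With probability at least $1-e^{-n\eps^2}$,
\[
\sup_{\|\mathbf a\|_*\le R}\ \frac1n\sum_{j=1}^n\Phi_j\big(R+|w^j\cdot a_j|\big)\le C_R\,\omega(\kappa).
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $R$.

\emph{Step 1: reduction to a finite set.} The ratio $\Phi_j(t)/t$ is nondecreasing. So $\Psi_j(t)=\int_0^{2t}\Phi_j(x)x^{-1}\dd x$ is convex and nondecreasing, and $\Phi_j(t)\le\Psi_j(t)\le\Phi_j(2t)$. Fix a block $J$ and consider the convex function
\[
(a_j)_{j\in J}\longmapsto\sum_{j\in J}\Psi_j(R+|w^j\cdot a_j|).
\]
Let $\|\mathbf a\|_*\le R$. Writing $(a_j)_{j\in J}$ as the sum of its first value and its increments shows that it is a convex combination of step sequences $(\one\{j\ge j_0\}a)_{j\in J}$ with $|a|\le R$. By monotonicity of $\Psi_j$, the value at such a step is at most the value at the constant sequence $a$. In turn, $a$ lies in the convex hull of $2R\mathcal N$, where $\mathcal N$ is a $\frac12$-net of the sphere of $\R^{2D}$. Hence $n$ times the supremum is at most
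\[
\mathcal M=\sum_J\max_{a\in\mathcal N}\sum_{j\in J}\Phi_j(t_j(a)),\qquad t_j(a)=4R(1+|w^j\cdot a|).
\]

\emph{Step 2: one neuron and one direction.} For $t\ge1$ we have $\one\{\mu_j\le\kappa t^A\}\le4t^{2A}\psi_\kappa(\mu_j)$. So $\Phi_j(t)\le4t^{2A+2}(\kappa+\psi_\kappa(\mu_j))$. Let $c_*$ be the constant of Lemma~\ref{lem:local}. Using $e^x-1\le xe^x$ and $\Phi_j(t)\le2t^2$, we obtain for small $c'>0$
\[
e^{c'\Phi_j(t_j(a))}-1\le C\big(\kappa+\psi_\kappa(\mu_j)\big)e^{c_*(w^j\cdot a)^2}.
\]
Condition on $s_j$, and apply~\eqref{eq:local2} with the envelope~\eqref{eq:reg1}. For every unit vector $a$, this gives
\[
\E e^{c'\Phi_j(t_j(a))}\le1+\varpi_j,\qquad\varpi_j=C\kappa+Cn\int_{(j-1)/n}^{j/n}\int\psi_\kappa(\mu(s,z))e^{-|z|}\dd z\dd s.
\]
Note that $\sum_j\varpi_j=Cn\,\omega(\kappa)$.

\emph{Step 3: conclusion.} The pairs $(s_j,w^j)$ are independent. Bounding the exponential of each maximum by a sum over $\mathcal N$, we get
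\[
\E e^{c'\mathcal M}\le\prod_J\Big(25^D\prod_{j\in J}(1+\varpi_j)\Big)\le\exp\Big(\frac{4D}\eps+Cn\,\omega(\kappa)\Big).
\]
By~\eqref{eq:shape}, both $D/\eps$ and $n\eps^2$ are at most $n\eps\le n\,\omega(\kappa)$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chaos}]
Consider the neuron trained from $(\hat u_0^j,\hat v_0^j)$ along the true history in the earlier passes, and along the ideal history in the current pass. We call it the hybrid neuron. Its output in the current pass is $\tilde F_j$.

Let $\iota$ index the pairs consisting of a pass and a sample, with associated objects $X^\iota,Y^\iota,\alpha^{0,\iota}$. Write $w^j_\iota$ for $w_u^j$ if the pass is forward, and for $w_v^j$ otherwise. For $\iota$ in an earlier pass, define
\[
a_j^\iota=\frac{X^\iota_{I(j)}-Y^\iota(s_j)}\kappa,\qquad o^\iota_j=\alpha_j^{0,\iota}\cdot\big(X^\iota_j-X^\iota_{I(j)}\big).
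\]

\emph{Step 1: the perturbation has controlled variation.} The hypothesis on earlier passes, the Lipschitz bound on $Y^\iota$ and $\tau\le2\kappa$ give $|a^\iota_j|\le C$. A block meets at most $4\eps/\tau+2$ cells. By~\eqref{eq:ap1}, $X^\iota_{I(j)}$ changes by at most $C\tau$ from one cell to the next. So its variation over a block is at most $C\eps$. The same is true of $Y^\iota(s_j)$, because the $s_j$ increase with $j$. View these vectors as elements of the appropriate half of $\R^{2D}$. We have shown that
\begin{equation}\label{eq:admissible}
\|(a^\iota_j)_j\|_*\le C,\qquad\|(Y^\iota(s_j))_j\|_*\le C,\qquad\frac1n\sum_j(o_j^\iota)^2\le C\eps^4.
\end{equation}
The last bound is~\eqref{eq:ap2}. The second bound also holds in the current pass.

\emph{Step 2: comparison of one neuron.} Fix a unit vector $a\in\R^D$ and set
\[
T_j=1+|w_u^j\cdot a|+|w_v^j\cdot a|+\sum_{\iota\text{ earlier or current}}|w^j_\iota\cdot Y^\iota(s_j)|+\sum_{\iota\text{ earlier}}\Big(|w^j_\iota\cdot a^\iota_j|+\frac{|o_j^\iota|}\kappa\Big).
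\]
The ideal and hybrid histories are bounded, and they differ by at most $C\kappa$. Their lists $\zeta$ are bounded by $CT_j$ and differ by at most $C\kappa T_j$. So Lemma~\ref{lem:skeleton} applies, with the ideal neuron as the first one.

By~\eqref{eq:neuron}, $a\cdot v_k$ equals $a\cdot v_0$ plus a bounded number of terms, each a constant times a scalar times a projection of the history. The same holds for $a\cdot u_k$. These quantities are therefore bounded by $CT_j$ for both neurons, and they differ by at most $C\kappa T_j^A$ when $\mu_j>C\kappa T_j^A$. It follows that $|a\cdot(\tilde F_j-F_j)|$ is always at most $CT_j^2$, and is at most $C\kappa T_j^{A+1}$ when $\mu_j>C\kappa T_j^A$. In all cases,
\[
|a\cdot(\tilde F_j-F_j)|\le\Phi_j(C'T_j).
\]

\emph{Step 3: summation.} The number of terms in $T_j$ is bounded, and $\Phi_j$ is nondecreasing. By~\eqref{eq:admissible}, there is a deterministic $R$ such that $\Phi_j(C'T_j)$ is at most the sum of a bounded number of terms of two kinds. The first kind is $\Phi_j(R+|w^j\cdot a_j|)$ for a sequence with $\|\mathbf a\|_*\le R$. On the event of Lemma~\ref{lem:uniform}, its average over $j$ is at most $C\omega(\kappa)$. That lemma holds for all sequences at once, so they may depend on the weights and on $a$. The second kind is $\Phi_j(R|o^\iota_j|/\kappa)\le2R^2(o_j^\iota)^2/\kappa^2$. Its average is at most $C\eps^4/\kappa^2\le C\eps^2\le C\omega(\kappa)$.
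\end{proof}

\appendix

\section{Quantitative CLT for discontinuous functions}\label{app:clt}

Let $w\in\R^{2D}$ have the law of $w^j$, let $\bQ=\operatorname{diag}(Q,Q)$ have rows $\bQ^d$, and set $S=\bQ^\top w\in\R^{2r}$. We assume~\eqref{eq:deloc} with $\eps\le1$. As before, $Z\sim\mathcal N(0,\Id_{2r})$. In this appendix $\mathrm i$ is the imaginary unit.

\begin{lemma}\label{lem:fourier}
There is $c_0>0$ such that the following holds for $t\in\R^{2r}$ with $|t|\le c_0/\eps$.
\begin{enumerate}[label=(\roman*)]
\item For all $\gamma\in\R^{2D}$, we have $|\E e^{\gamma\cdot w+\mathrm it\cdot S}|\le e^{C|\gamma|^2-|t|^2/4}$.
\item Let $\theta\in\R^{2r}$ satisfy $|\theta|\le2\sqrt{2r}$, let $\chi=\theta+\mathrm it$, and let $a$ be a unit vector with $\bQ^\top a=0$. Then
\[
|\E e^{\chi\cdot S}-\E e^{\chi\cdot Z}|+|\E[(a\cdot w)e^{\chi\cdot S}]|\le C\eps\,e^{-|t|^2/8}.
\]
\end{enumerate}
\end{lemma}

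\begin{proof}
For Gaussian $w$, (i) is explicit and the left side of (ii) vanishes. Otherwise $\sum_d|\bQ^d|^4\le2\eps^2$. Since $\sum_d|\bQ^d|^2=2r$, the Cauchy--Schwarz inequality gives $\sum_d|\bQ^d|^3\le C\eps$.

Let $\phi_d(z)=\E e^{zw_d}$ for $z\in\mathbb C$. On the strip $|\operatorname{Re}z|\le2\sqrt{2r}$, the function $\phi_d$ and its first three derivatives are bounded. The same is true of $e^{z^2/2}$. On this strip, Taylor's formula gives
\begin{equation}\label{eq:taylor}
|\phi_d(z)-e^{z^2/2}|\le C|z|^3,\qquad|\phi_d'(z)-z\phi_d(z)|\le C|z|^2.
\end{equation}
Moreover, for all real $x,y$,
\begin{equation}\label{eq:factor}
|\phi_d(x+\mathrm iy)|\le\exp\big(Cx^2-y^2/2+C|y|^3\big).
\end{equation}
For $|x+\mathrm iy|\le1$ this follows from~\eqref{eq:taylor}. Otherwise $y^2\le x^2+2|y|^3$, and we use $|\phi_d(x+\mathrm iy)|\le\phi_d(x)\le e^{Cx^2}$.

Multiply~\eqref{eq:factor} over $d$, with $x=\gamma_d$ and $y=t\cdot\bQ^d$. The result is at most $\exp(C|\gamma|^2-|t|^2/2+C\eps|t|^3)$, which proves (i).

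For (ii), put $\chi_d=\chi\cdot\bQ^d$. The right side of~\eqref{eq:factor} is bounded below by a positive constant, and it also bounds the Gaussian factor. So any product over all indices but one, with factors $\phi_d(\chi_d)$ or $e^{\chi_d^2/2}$, has modulus at most $Ce^{-|t|^2/4}$. Replacing the factors one at a time and using~\eqref{eq:taylor} bounds the first term in (ii) by $C\eps|\chi|^3e^{-|t|^2/4}$. For the second term,
\[
\E[(a\cdot w)e^{\chi\cdot S}]=\sum_da_d\phi_d'(\chi_d)\prod_{d'\ne d}\phi_{d'}(\chi_{d'})
=\Big(\sum_da_d\chi_d\Big)\E e^{\chi\cdot S}+O\Big(e^{-|t|^2/4}\sum_d|a_d||\chi_d|^2\Big).
\]
Here $\sum_da_d\chi_d=\chi\cdot\bQ^\top a=0$ and $\sum_d|a_d||\chi_d|^2\le\sqrt2\,\eps|\chi|^2$. This proves (ii).
\end{proof}

Let $\Upsilon\in\R^{2r}$ have density $\mathsf k(x)$ proportional to $\prod_l(\sin(cx_l)/x_l)^4$, with $c$ small. Then $\E|\Upsilon|<\infty$, the density is bounded below on the unit ball, and its Fourier transform vanishes for $|t|>c_0$. Let $\mathsf k_\eps$ be the density of $\eps\Upsilon$. For a finite signed measure $\mathsf m$, Fourier inversion gives
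\begin{equation}\label{eq:inversion}
\sup_z|(\mathsf m*\mathsf k_\eps)(z)|\le C\int_{|t|\le c_0/\eps}|\widehat{\mathsf m}(t)|\dd t.
\end{equation}

\begin{lemma}[Weighted anti-concentration]\label{lem:local}
For all $\gamma\in\R^{2D}$ and $z\in\R^{2r}$,
\begin{equation}\label{eq:local1}
\E\big[e^{\gamma\cdot w}\one\{|S-z|\le\eps\}\big]\le C\eps^{2r}e^{C|\gamma|^2}.
\end{equation}
There is also $c_*>0$ with the following property. Let $G,\bar G\ge0$ be measurable, with $G(z')\le\bar G(z)$ whenever $|z-z'|\le\eps$. Then for $|a|\le1$,
\begin{equation}\label{eq:local2}
\E\big[e^{c_*(a\cdot w)^2}G(S)\big]\le C\int\bar G(z)e^{-2|z|}\dd z.
\end{equation}
\end{lemma}

\begin{proof}
Apply~\eqref{eq:inversion} and Lemma~\ref{lem:fourier}(i) to $\mathsf m=\E[e^{\gamma\cdot w}\one\{S\in\cdot\}]$. Since $\mathsf k_\eps\ge c\,\eps^{-2r}$ on the ball of radius $\eps$, we obtain~\eqref{eq:local1}.

For $z\ne0$ and $x\in\R$, take $\gamma=\sqrt{2c_*}\,xa+2\bQ z/|z|$. Then $|\gamma|^2\le4c_*x^2+8$. On the event $|S-z|\le\eps$ we have $2S\cdot z/|z|\ge2|z|-2$. Averaging~\eqref{eq:local1} over $x\sim\mathcal N(0,1)$, with $c_*$ small, gives
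\[
\E\big[e^{c_*(a\cdot w)^2}\one\{|S-z|\le\eps\}\big]\le C\eps^{2r}e^{-2|z|}.
\]
Now use $G(S)\le C\eps^{-2r}\int\one\{|S-z|\le\eps\}\bar G(z)\dd z$.
\end{proof}

\begin{theorem}\label{thm:clt}
Let $F,\Omega:\R^{2r}\to\R$ be measurable. Suppose that $|F(z)|\le C\jz^2$, and that $|F(z')-F(z)|\le\Omega(z)$ whenever $|z'-z|\le2\eps$. Then
\[
|\E F(S)-\E F(Z)|+\big|\E[F(S)(\Id-\bQ\bQ^\top)w]\big|\le C\eps+C\int\Omega(z)e^{-2|z|}\dd z.
\]
\end{theorem}

\begin{proof}
Let $\Theta$ consist of the coordinate vectors of $\R^{2r}$ multiplied by $\pm2\sqrt{2r}$. The function $\mathcal E(z)=\sum_{\theta\in\Theta}e^{\theta\cdot z}$ is at least $e^{2|z|}$, and its logarithm is Lipschitz. So $G=F/\mathcal E$ satisfies $\int|G|\le C$ and
\[
|G(z')-G(z)|\le\tilde\Omega(z):=C\big(\Omega(z)+\eps\jz^2\big)e^{-2|z|}\qquad\text{for }|z'-z|\le2\eps.
\]
Since $F(z)=\sum_\theta e^{\theta\cdot z}G(z)$, it suffices to bound $\int G\dd\mathsf m$ for the measures
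\[
\mathsf m=\E[e^{\theta\cdot S}\one\{S\in\cdot\}]-\E[e^{\theta\cdot Z}\one\{Z\in\cdot\}]\qquad\text{and}\qquad\mathsf m=\E[(a\cdot w)e^{\theta\cdot S}\one\{S\in\cdot\}],
\]
where $\theta\in\Theta$ and $a$ is a unit vector with $\bQ^\top a=0$.

Let $G_\eps(z)=\E G(z+\eps\Upsilon)$. By~\eqref{eq:inversion} and Lemma~\ref{lem:fourier}(ii),
\[
\Big|\int G_\eps\dd\mathsf m\Big|=\Big|\int G(z)\,(\mathsf m*\mathsf k_\eps)(z)\dd z\Big|\le C\eps.
\]
It remains to remove the smoothing. By~\eqref{eq:local1} and $|x|\le e^x+e^{-x}$, the measure $|\mathsf m|$ gives mass at most $C\eps^{2r}$ to each ball of radius $\eps$. Let $x,x'\in\R^{2r}$ with $|x-x'|\le\eps$. Then $|G(z+x')-G(z+x)|\le2\tilde\Omega(z'')$ for every $z''$ within $\eps$ of $z+x$. Averaging over $z''$ and using Fubini's theorem gives
\[
\int|G(z+x')-G(z+x)|\,|\mathsf m|(\mathrm dz)\le C\int\tilde\Omega.
\]
Split the shift $\eps\Upsilon$ into at most $1+|\Upsilon|$ steps of length at most $\eps$. We obtain $\int|G_\eps-G|\dd|\mathsf m|\le C(1+\E|\Upsilon|)\int\tilde\Omega$, which completes the proof.
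\end{proof}

\section{The scalar ReLU example: explicit system}\label{app:example}

\paragraph{The limit.} Take $r=1$ and $E_\rin=E_\rout=\varsigma>0$. The large-scale limit of the example corresponds to $\varsigma=1$. Suppose that $u_k,v_k$ do not depend on $s$, and put $\mathfrak a_k=\E[(u_k)_+v_k]$. Then~\eqref{eq:limit} gives
\[
h_k(s)=\varsigma e^{\mathfrak a_ks},\qquad y_k=\varsigma^2e^{\mathfrak a_k},\qquad b_k(s)=\varsigma(y_k-2)e^{\mathfrak a_k(1-s)}.
\]
The product $\mathfrak c_k:=h_k(s)b_k(s)=y_k(y_k-2)$ does not depend on $s$. A neuron with $u_k\le0$ does not move. The others are updated by
\[
u_{k+1}=u_k-\eta_{u,k}\mathfrak c_kv_k,\qquad v_{k+1}=v_k-\eta_{v,k}\mathfrak c_ku_k.
\]
By induction, this describes the solution at all steps. We write $\varsigma^2=1+t$ and denote the outputs by $y_k[t]$. Note that $\mathfrak a_0=0$ and $\mathfrak c_0=-(1-t^2)$.

\paragraph{The network at fixed $D$.} Condition on $W=\mathtt W_\rin=\mathtt W_\rout$. Set $\varsigma=|W|/\sqrt D$, $t_D=\varsigma^2-1$ and $\hat Q=Q=W/|W|$. For both schedules, $\eta_{u,k}\eta_{v,k}\mathfrak c_k^2$ equals $0$ or $(1-t_D^2)^2$. So the system with parameter $\varsigma$ is almost surely non-resonant, and the proof of Theorem~\ref{thm:margin}(i) shows that its modulus $\omega$ is at most linear.

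The weights are Gaussian. Hence Theorem~\ref{thm:fixed} applies for each small $\eps$ once $L$ is large. By dominated convergence in $W$, for fixed $D$,
\begin{equation}\label{eq:fixedD}
\mathtt y_k-y_k[t_D]\to0\quad\text{in probability as }L\to\infty,\text{ uniformly in }M.
\end{equation}
Also, $\sqrt D\,t_D\to\mathcal N(0,2)$ in law as $D\to\infty$.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $\mathcal C=\{z_u>0,\ z_u+z_v>0\}$. In polar coordinates,
\[
\E[\one_{\mathcal C}(Z)(Z_u+Z_v)^2]=\frac1\pi\int_{-\pi/4}^{\pi/2}(1+\sin2\phi)\dd\phi=\frac34+\frac1{2\pi}=\log y_*.
\]
In particular $y_*>2$. We compute $y_3[t]$ as $t\to0$.

On $\{z_u>0\}$ we have $u_1=z_u+(1-t^2)z_v$ and $v_1=z_v+(1-t^2)z_u$. Hence $\mathfrak a_1=\log y_*+O(t^2)$ and $y_1=y_*(1+t)+O(t^2)$. It follows that
\[
\eta_{u,1}\mathfrak c_1=1+\beta t+O(t^2),\qquad\beta=\frac{2y_*-2}{y_*-2}>0.
\]
For almost every $z\notin\mathcal C$ and small $t$, we have $u_1<0$, and the neuron plays no further role. For fixed $z\in\mathcal C$ and small $t$,
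\[
u_2=-\beta t(z_u+z_v)+O(t^2),\qquad v_3=v_2=v_1=z_u+z_v+O(t^2).
\]
By dominated convergence, $\mathfrak a_2\to0$ and $\mathfrak c_2\to-1$. If $t\downarrow0$, each neuron in $\mathcal C$ eventually has $u_3=u_2<0$, so $y_3[t]\to1$. If $t\uparrow0$, it eventually has $u_2>0$. Then $u_3=u_2-\mathfrak c_2v_2\to z_u+z_v$, so $y_3[t]\to y_*$.

Now $t_D\to0$ in probability, and each sign of $t_D$ has probability tending to $1/2$. We conclude by choosing $L_D$ from~\eqref{eq:fixedD}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
(i) For $\varsigma=1$ we have $u_1=z_u$ and $v_1=z_v+(z_u)_+$. So $\mathfrak a_1=1/2$ and $y_1=e^{1/2}$.

Fix $L$, $D$ and $W$ with $|t_D|<1$, and let $M\to\infty$. Given $\hat h_0^{\ell-1}$, the averages over layer $\ell$ of $\rho(\hat p_0^j)\hat v_0^j$ and of $\rho'(\hat p_0^j)\hat u_0^j(\hat v_0^j)^\top$ have centered i.i.d.\ terms. Hence $\hat h^\ell_0\to\varsigma Q$ and $\hat b_0^\ell\to\varsigma(\varsigma^2-2)Q$ in probability. Next, $\hat u_1^j=\hat u_0^j$ and $\hat v_1^j=\hat v_0^j-(\hat u_0^j\cdot\hat h_0^{\ell-1})_+\hat b_0^\ell$. So the summands of the next forward pass are locally Lipschitz in the states, with integrable Lipschitz constants. By the law of large numbers, each layer asymptotically multiplies the state by $1-\mathfrak c_0/(2L)$. Thus $\mathtt y_1\to\varsigma^2(1-\mathfrak c_0/(2L))^L$. Finally let $D\to\infty$.

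\smallskip
(ii) At step $0$, $\hat h^\ell:=\hat h_0^\ell$ is a martingale in $\ell$, and $\Delta^h\ge|\hat h^L-\hat h^0|$. Given the past, the increment at layer $\ell$ has second moment $\frac D{2nL}|\hat h^{\ell-1}|^2$ and fourth moment at most $C(\frac D{nL})^2|\hat h^{\ell-1}|^4$. The first fact gives $\E|\hat h^L-\hat h^0|^2\ge D/(2n)$. The second fact and Burkholder's inequality in Hilbert space give
\[
\|\hat h^\ell-\hat h^0\|_{L^4}^2\le\frac{CD}{nL}\sum_{\ell'<\ell}\|\hat h^{\ell'}\|_{L^4}^2.
\]
For $D\le n$, Gr\"onwall's lemma yields $\E|\hat h^L-\hat h^0|^4\le C(D/n)^2$. The Paley--Zygmund inequality concludes.

\smallskip
(iii) This follows from~\eqref{eq:fixedD}, since $y_0[t_D]-y_0=t_D$.
\end{proof}

\end{document}
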